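\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,booktabs}
\numberwithin{equation}{section}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand{\cg}{\widehat{\mathrm{growth}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vol}{\mathrm{vol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[The Computed Growth Factor]{On the Computed Growth Factor of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In exact arithmetic, partial pivoting has growth factor $n^{\frac12+o(1)}$ on an $n\times n$ Gaussian matrix, as conjectured by Trefethen and recently proved by Urschel. Stability, however, depends on the factors that are actually computed. We show that, for unbiased rounding errors, the square-root law has a critical precision of $\log_2 n$ bits. First, barring overflow and underflow, the computed growth is at most $n^{\frac12+o(1)}$ with $\log_2n+O(\sqrt{\log n})$ bits and stochastic rounding, and with twice as many bits in any IEEE rounding mode. Both requirements are halved if inner products are accumulated exactly. Second, the threshold for unbiased errors cannot be improved. Independent uniform errors of size $u$ times the pivot cause growth at least $e^{cnu}$ for $4/n\le u\le\log^{-2}n$, and a suitable pattern of independent relative errors of size $n^{-1+\epsilon}$ causes growth at least $\exp(n^{c\epsilon})$. The lower bounds concern these two statistical models of rounding, not a particular hardware rounding mode.
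\end{abstract}

\maketitle

\section{Introduction}

Gaussian elimination with partial pivoting, run in finite precision on a matrix $A$, returns factors with $\hat L\hat U=A+\Delta$. Here $\hat U$ is upper triangular, and $\hat L$ is a row permutation of a unit lower triangular matrix with entries in $[-1,1]$. Wilkinson's analysis \cite{wilkinson}, \cite[Chapter 9]{higham} bounds $\Delta$ in terms of the \emph{computed growth factor}
\[\cg(A)=\frac{\|\hat U\|_{\max}}{\|A\|_{\max}},\]
where $\|\cdot\|_{\max}$ is the largest magnitude of an entry. The dependence runs in both directions. Large entries cause large rounding errors, and these errors become part of the matrix being eliminated. In this work, we ask when this feedback is harmless for a typical matrix.

\subsection{Partial Pivoting on Random Matrices}
Call a matrix Gaussian if its entries are independent standard normals. Trefethen and Schreiber \cite{ts} argued that partial pivoting is stable on such matrices because the multipliers are small and each update has rank one. They also observed that the residual grows about linearly in $n$. Trefethen \cite[Lecture 22]{tb} conjectured that the growth exceeds $n^{\frac12+\epsilon}$ with superpolynomially small probability. Huang and Tikhomirov \cite{ht} obtained a polynomial bound, and Urschel \cite{urschel} proved the conjecture, with the bound $\sqrt n\,e^{O(\sqrt{\log n})}$. Spielman and Yu \cite{sy} showed that larger growth still has at least inverse quasi-polynomial probability.

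The results of \cite{urschel,sy} concern exact arithmetic. The passage to floating point, recalled in the first footnote of \cite{urschel}, is due to Huang and Tikhomirov. They show that the computed and exact eliminations choose the same pivots when the unit roundoff is at most $n^{-C}$, for an unspecified constant $C$. Their failure probability is a power of the unit roundoff times a power of $n$. In another direction, probabilistic error analysis \cite{hm,chm} sharpens the bound on $\Delta$ in terms of $\hat L$ and $\hat U$, but does not bound these factors. None of these results says how much precision the square-root law needs, or what happens with less.

\subsection{Rounding Errors}
Let $G\in\R^{n\times n}$ be the input, and let rows keep their original indices. Elimination starts from $a^{(0)}_{ij}=G_{ij}+\delta^{(0)}_{ij}$. At step $t$, the pivot row $p_t$ maximizes $|a^{(t-1)}_{it}|$ among the rows not yet chosen. Ties are broken by any ordering of the rows that depends only on $p_1,\dots,p_{t-1}$. For each $j>t$ and each remaining row $i$, we then compute
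\begin{equation}\label{eq:ge}
\begin{aligned}
\hat U_{tt}&=a^{(t-1)}_{p_tt},& \hat U_{tj}&=a^{(t-1)}_{p_tj}+\delta^{(t)}_{p_tj},\\
\ell_{it}\hat U_{tt}&=a^{(t-1)}_{it}+\delta^{(t)}_{it},\qquad& a^{(t)}_{ij}&=a^{(t-1)}_{ij}-\ell_{it}\hat U_{tj}+\delta^{(t)}_{ij}.
\end{aligned}
\end{equation}
If the pivot is zero, we set $\ell_{it}=\delta_{it}^{(t)}=0$. The matrix $\hat L$ holds the multipliers $\ell_{it}$, with ones in the positions $(p_t,t)$. Summing \eqref{eq:ge} gives $\hat L\hat U=G+\Delta$, where $\Delta=\sum_t\delta^{(t)}$.

\begin{definition}\label{def:arith}
A \emph{$(u,q)$-arithmetic} is a rule for the errors under which $|\ell_{it}|\le1$ and each $\delta^{(t)}_{ij}$ is a sum of zero or more \emph{roundings}, subject to three conditions.
\begin{enumerate}
\item No entry $(i,j)$ receives more than $q$ roundings in total.
\item Whether a rounding of $(i,j)$ occurs is a function of the data so far in columns $1,\dots,j$ of row $i$ and of the pivot rows already chosen. Its value is a function of these data and a fresh, independent random seed.
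\item A rounding of $(i,j)$ has magnitude at most $u\mathcal M$. Here $\mathcal M$ is the largest magnitude among $G_{ij}$, the earlier values $a^{(s)}_{ij}$, and the entries of $\hat U$ already computed in columns $1,\dots,j$.
\end{enumerate}
The arithmetic is \emph{unbiased} if each rounding has mean zero over its seed, for all values of the data.
\end{definition}

Suppose that floating point operations return one of the two numbers adjacent to the exact result, with relative error at most $u_0\le1$, and that there is no overflow or underflow. This gives a $(3u_0,2n)$-arithmetic, and it covers every IEEE rounding mode. Stochastic rounding chooses between the two neighbors so as to preserve the mean \cite{chm}, and is unbiased. If inner products are accumulated exactly, then each entry is rounded only on input, when its row or column is reached, and on division. This gives a $(3u_0,3)$-arithmetic.

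\subsection{Our Contributions}
Our first result extends the square-root law to the computed factors.

\begin{theorem}\label{thm:upper}
For every $\alpha>0$, there are constants $C_\alpha,n_\alpha$ with the following property. Let $n\ge n_\alpha$, let $G\in\R^{n\times n}$ be Gaussian, and run partial pivoting in a $(u,q)$-arithmetic. Suppose that
\begin{enumerate}
\item[(a)] the arithmetic is unbiased and $u\sqrt{nq}\le e^{-C_\alpha\sqrt{\log n}}$, or
\item[(b)] $unq\le e^{-C_\alpha\sqrt{\log n}}$.
\end{enumerate}
Then, with probability at least $1-n^{-\alpha}$,
\[\cg(G)\le\sqrt n\,e^{C_\alpha\sqrt{\log n}},\]
and $\|G-\hat L\hat U\|_{\max}$ is at most $u\sqrt{nq}\,e^{C_\alpha\sqrt{\log n}}$ in case (a) and $uq\sqrt n\,e^{C_\alpha\sqrt{\log n}}$ in case (b).
\end{theorem}

\begin{corollary}
In binary floating point without overflow or underflow, the growth bound of Theorem \ref{thm:upper} holds with the following number of significand bits, plus $O_\alpha(\sqrt{\log n})$.
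\begin{center}
\begin{tabular}{lcc}\toprule
& stochastic rounding & any IEEE mode\\\midrule
every operation rounded & $\log_2n$ & $2\log_2n$\\
inner products accumulated exactly & $\frac12\log_2n$ & $\log_2n$\\\bottomrule
\end{tabular}
\end{center}
\end{corollary}

With every operation rounded stochastically, the residual is at most $un^{1+o(1)}$, in agreement with the experiments of \cite{ts}. The theorem allows each entry to absorb a total error of size $n^{-o(1)}$, far more than the smallest singular value of $G$. Accordingly, the proof never compares the computed pivots with the exact ones.

Our second result shows that condition (a) is sharp, and that well beyond it the growth is exponential. We use the classical statistical model of fixed point rounding, in which errors are independent and uniform \cite{gvn}, with the scale reset by the pivots. Fix a period $b$. Whenever $b$ divides $t\ge1$, let
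\begin{equation}\label{eq:scaled}
\delta^{(t)}_{ij}=u\,\xi^{(t)}_{ij}\max_{t-b<s\le t}|\hat U_{ss}|
\end{equation}
for all remaining rows $i$ and all $j>t$, where the $\xi^{(t)}_{ij}$ are independent and uniform on $[-1,1]$. All other errors are zero. This is an unbiased $(u,n/b)$-arithmetic.

\begin{theorem}\label{thm:lower}
For every $\alpha>0$, there are constants $c_\alpha>0$ and $n_\alpha$ with the following property. Let $n\ge n_\alpha$, $u\in(0,1]$, and let $k$ be a multiple of $b$ with $\log^2n\le k\le n/3$. If $G$ is Gaussian and the errors are given by \eqref{eq:scaled}, then, with probability at least $1-n^{-\alpha}$,
\[\|\hat U\|_{\max}\ge c_\alpha\sqrt k\left(1+\frac{c_\alpha u^2k^2}{b}\right)^{\frac n{8k}}.\]
In particular, if $b=1$ and $u\ge4/n$, then with the same probability
\[\cg(G)\ge\exp\left(c_\alpha\,n\min\{u,\log^{-2}n\}\right).\]
\end{theorem}

Thus, when entries are rounded at every step, all unbiased arithmetics obey the square-root law at $\log_2n+O(\sqrt{\log n})$ bits, while one of them has superpolynomial growth at $\log_2n-2\log_2\log n$ bits. For a general period $b\le n/3$, put $q=n/b$ and take $k\in[n/6,n/3]$. Then $\|\hat U\|_{\max}\ge c_\alpha\sqrt n\,(u\sqrt{nq})^{3/4}$, so the square-root law fails whenever $u\sqrt{nq}\ge n^\epsilon$.

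The mechanism is simple to describe. If the pivots have size $\sigma$, then $k$ steps deposit noise of size $u\sigma\sqrt k$. Eliminating $k$ columns of this noise produces pivots $\sqrt k$ times larger, of size $uk\sigma$. For $k$ a large multiple of $1/u$, the pivots have doubled.

The same threshold appears in the usual probabilistic model of floating point \cite{hm}, where each operation has an independent relative error of mean zero. In blocked elimination with panel width $k$, the remaining rows are updated after every $k$ steps. Let each product in the update of the last column carry a uniform relative error, and let all other operations be exact. That is, whenever $k$ divides $t\ge1$, set
\begin{equation}\label{eq:relative}
\delta^{(t)}_{in}=u\sum_{t-k<s\le t}\xi_{is}\,\ell_{is}\hat U_{sn}
\end{equation}
for all remaining rows $i$, with the $\xi_{is}$ independent and uniform on $[-1,1]$. This is an unbiased $(u,n)$-arithmetic.

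\begin{theorem}\label{thm:relative}
There is an absolute constant $c>0$ with the following property. Fix $\epsilon\in(0,1)$, and let $n^{-1+\epsilon}\le u\le1$. For a suitable panel width $k=k(n,\epsilon)$, a Gaussian matrix $G$ and the errors \eqref{eq:relative} satisfy
\[\P\left[\cg(G)\ge\exp(n^{c\epsilon})\right]\to1\qquad\text{as }n\to\infty.\]
\end{theorem}

This is related to a remark in \cite[Lecture 22]{tb}: random triangular matrices are exponentially ill conditioned (see \cite{vt}), and the factor $L$ escapes this only through correlations among its entries. Theorem \ref{thm:relative} shows how small a disturbance suffices to destroy their effect.

We do not prove a lower bound for round-to-nearest, or for stochastic rounding itself. Theorems \ref{thm:lower} and \ref{thm:relative} show that the size and unbiasedness of the errors cannot give more than condition (a). We make no claim that condition (b) is sharp.

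\subsection{Remainder of Paper}
Section \ref{sec:tools} collects facts about singular values. Section \ref{sec:upper} proves Theorem \ref{thm:upper}, Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section \ref{sec:relative} proves Theorem \ref{thm:relative}.

Throughout, $\lambda=\log n$ and $n$ is sufficiently large. We write $[n]=\{1,\dots,n\}$, use $(s,t]$ for integer intervals, and write $|\cdot|$ for the Euclidean norm. The set of the first $t$ pivot rows is $I_t$. The $\sigma$-field $\F_t$ is generated by the entries of $G$ and the seeds in the first $t$ columns.

\section{Singular Values of Gaussian and Sub-Gaussian Matrices}\label{sec:tools}

Singular values are listed in decreasing order, and $M^\dagger$ is the pseudoinverse. For $T\in\R^{t\times t}$, let $\Sigma_k(T)=\sum_{i\le t-k}\sigma_i(T)^{-2}$. The first two lemmas are taken from \cite{urschel}, where the Gaussian estimates are derived from \cite{hmt,nguyen}.

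\begin{lemma}[{\cite[Lemmas 4.1--4.3]{urschel}}]\label{lm:gauss}
Let $G\in\R^{m\times p}$ be Gaussian and $x\ge1$. There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For fixed $M$, \ $\P\big[\sigma_j(GM)>\|M\|_F+(\sqrt m+\sqrt{2x/j})\|M\|_2\big]\le e^{-x}$.
\item[(b)] If $m\le k$ and $p\ge3k$ for an integer $k$, then $\P\big[\sigma_m(G)<c\sqrt k\,e^{-x/k}\big]\le e^{-x}$.
\item[(c)] If $p=m$, $4\le j<m$ and $\theta\in(0,1]$, then $\P\big[\sigma_{m-j}(G)\le cj\theta/\sqrt m\big]\le m^{j+1}\theta^{j^2/4}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Lemma 4.6]{urschel}}]\label{lm:rows}
Let $B\in\R^{m\times(m+s)}$ have rank $m$, and let the columns of $V$ be an orthonormal basis of its null space. For $X\in\R^{s\times(m+s)}$ and $j<s/2$,
\[\sigma_{m+s-2j}\left(\begin{bmatrix}B\\X\end{bmatrix}\right)\ge\left(\|B^\dagger\|_2+\frac{1+\sigma_{j+1}(XB^\dagger)}{\sigma_{s-j}(XV)}\right)^{-1}.\]
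\end{lemma}

The next lemma is a deterministic version of \cite[Lemma 4.5]{urschel}. It allows the added columns to be non-Gaussian.

\begin{lemma}\label{lm:cols}
Let $T^-$ be the pseudoinverse of a truncated singular value decomposition of a matrix $T$. Write $I-TT^-=YY^T$, where $Y$ has $k$ orthonormal columns. Suppose that $Y^TW$ has rank $k$, and put $\kappa=(1+\|T^-W\|_2)/\sigma_k(Y^TW)$. Then $B=[T\;W]$ has full row rank, and
\[\|B^\dagger\|_2\le\|T^-\|_2+\kappa,\qquad\|B^\dagger\|_F\le\|T^-\|_F+\sqrt k\,\kappa.\]
\end{lemma}

\begin{proof}
The matrix
\[\begin{bmatrix}T^-\\0\end{bmatrix}+\begin{bmatrix}-T^-W\\I\end{bmatrix}(Y^TW)^\dagger Y^T\]
is a right inverse of $B$. Its second term has rank at most $k$ and norm at most $\kappa$. The pseudoinverse minimizes both norms among right inverses.
\end{proof}

\begin{lemma}\label{lm:subg}
Let a random matrix $Z$ with $s$ columns satisfy $\E e^{\langle Y,Z\rangle}\le e^{\eta^2\|Y\|_F^2/2}$ for every $Y$. Then, for fixed $M$ and $x\ge1$, with probability at least $1-e^{-x}$,
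\[\|MZ\|_2\le C\eta\,\Psi(M,s,x),\qquad\text{where}\quad\Psi(M,s,x)=\|M\|_F+\sqrt{s+x}\,\|M\|_2,\]
and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For a unit vector $z$, the vector $Zz$ is sub-Gaussian with parameter $\eta$. By \cite[Theorem 2.1]{hkz}, $|MZz|^2\le\eta^2(2\|M\|_F^2+3y\|M\|_2^2)$ with probability at least $1-e^{-y}$. Take $y=x+s\log5$ and a union bound over a $\frac12$-net of size at most $5^s$.
\end{proof}

\section{Growth above the Critical Precision}\label{sec:upper}

Here we prove Theorem \ref{thm:upper}. Put $\beta=\alpha+5$ and $r=\lceil\sqrt\lambda\rceil$. The constants $C,c$ depend only on $\alpha$ and may change from line to line.

\subsection{An Overview of the Argument}
We follow the plan of \cite{urschel}, which builds on \cite{ht}. A recursion over scales controls all but $r$ singular values of each pivot block, and $4r$ further steps dispose of the remaining directions. Three points need attention in finite precision.

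First, the size of the errors depends on the growth that we want to bound. We therefore suppress roundings above a cap, and show at the end that the cap is never reached. Second, $\Delta$ depends on $G$ and is much larger than the singular values of interest. We use only the fact that a few of its rows or columns are small along directions fixed before they are computed. Third, the recursion of \cite{urschel} passes from $k$ small singular values to about $\sqrt{k\lambda}$ in one step, which would tolerate only polynomially small errors. We limit the ratio of consecutive scales to $2^r$. This adds $O(\sqrt\lambda)$ stages, each of which costs a constant factor.

\subsection{Rounding Errors along Fixed Directions}
Fix $\Gamma>0$, and suppress every rounding for which $\mathcal M>\Gamma$. The result is again a $(u,q)$-arithmetic, unbiased if the original is, and its roundings are at most $u\Gamma$. We work with it until Section \ref{sec:finish}. Let
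\[\eta=u\Gamma\sqrt q\quad\text{in case (a)},\qquad\eta=u\Gamma q\sqrt n\quad\text{in case (b)}.\]
We assume that
\begin{equation}\label{eq:eta}
\eta\le e^{-K\sqrt\lambda},
\end{equation}
where $K$ is sufficiently large in terms of $\alpha$. No other constant depends on $K$ or $\Gamma$.

Write $\tilde G=G+\Delta$, $T_t=\tilde G_{I_t,[t]}$, and $\Delta^{(t)}=\sum_{s\le t}\delta^{(s)}$. The first $t$ pivots, their multipliers, and the first $t$ columns of $\tilde G$ are $\F_t$-measurable.

To handle the choice of pivots, we use auxiliary runs with the same seeds. Let $S$ be an ordered list of $s$ rows, with $m+s\le n$. The \emph{trial} $(m,S)$ performs $m$ steps in which the rows of $S$ are updated but may not be chosen as pivots. It then continues on the rows of $S$ alone, taking them as pivots in the given order. If a row of $S$ ever exceeds the current pivot, no further roundings are made in $S$. By condition (2) of Definition \ref{def:arith}, trials have two properties.
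\begin{itemize}
\item During the first $m$ steps, the rows outside $S$ do not depend on the entries or seeds of $S$.
\item If the true pivot set $I_m$ avoids $S$, then the first $m$ steps of the trial agree with the true run. If, in addition, the next true pivots are $S$, then the whole trial agrees with the true run on the rows $I_m\cup S$.
\end{itemize}

\begin{lemma}\label{lm:errors}
For $x\ge1$, each of the following holds with probability at least $1-e^{-x}$.
\begin{enumerate}
\item[(i)] If $M$ is $\F_t$-measurable, and $Z$ consists of $s$ fixed columns of some $\Delta^{(t')}$, all with index greater than $t$, then $\|MZ\|_2\le C\eta\,\Psi(M,s,x)$.
\item[(ii)] If $Z\in\R^{s\times n}$ holds the total errors made in the rows of $S$ in the trial $(m,S)$, and $M$ is determined by the entries and seeds outside $S$, then $\|ZM\|_2\le C\eta\,\Psi(M,s,x)$.
\end{enumerate}
The same bounds hold with $\eta=1$ for the corresponding blocks of $G$.
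\end{lemma}

\begin{proof}
In case (b), each row and column of errors has norm at most $\eta$. Hence $\|Z\|_2\le\eta\sqrt s$, which suffices.

In case (a), condition on $G$ and on the seeds in the first $t$ columns for (i), or on $G$ and the seeds outside $S$ for (ii). This fixes $M$. The roundings that contribute to $Z$, taken in the order in which they are made, are martingale differences bounded by $u\Gamma$. Each entry receives at most $q$ of them, and whether one occurs is known before its seed is drawn. Hoeffding's lemma therefore gives $\E e^{\langle Y,Z\rangle}\le e^{\eta^2\|Y\|_F^2/2}$. Now apply Lemma \ref{lm:subg} to $Z$ or to $Z^T$. The blocks of $G$ are independent of $M$, so that lemma applies to them as well.
\end{proof}

\begin{lemma}\label{lm:wide}
Let $k\ge r$ and $t+4k\le n$. Let $Y\in\R^{n\times k}$ be $\F_t$-measurable with orthonormal columns, and put $W=\tilde G_{[n],(t,t+4k]}$. With probability at least $1-2n^{-\beta}$,
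\[\sigma_k(Y^TW)\ge\sqrt k\,e^{-C(1+\lambda/k)}.\]
\end{lemma}

\begin{proof}
By Lemma \ref{lm:gauss}(b), the contribution of $G$ has smallest singular value at least $c\sqrt k\,e^{-\beta\lambda/k}$. By Lemma \ref{lm:errors}(i), the contribution of $\Delta$ has norm at most $C\eta\sqrt{k+\lambda}$. Since $\lambda/k\le\sqrt\lambda$, assumption \eqref{eq:eta} makes the second quantity at most half of the first.
\end{proof}

\subsection{From Truncated Inverses to Growth}
The following proposition is the finite precision counterpart of \cite[Proposition 5.1]{urschel}.

\begin{proposition}\label{prop:growth}
Let $\tau>0$. Outside an event of probability $Cn^{3-\beta}$, the following holds. If $\Sigma_r(T_t)\le\tau$ for all $t$, then every $|a^{(t)}_{ij}|$ and every $|\hat U_{tj}|$ is at most $\sqrt{1+\tau}\,e^{C\sqrt\lambda}$.
\end{proposition}

\begin{proof}
Let $E_t\in\R^{(n-t)\times n}$ be the product of the first $t$ row operations, formed with the computed multipliers and restricted to the remaining rows. It is $\F_t$-measurable, and its columns outside $I_t$ form an identity matrix. By \eqref{eq:ge},
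\[E_t\tilde G_{[n],[t]}=0,\qquad(a^{(t)}_{ij})_i=E_t(G+\Delta^{(t)})_{[n],j}\quad\text{for }j>t.\]
Likewise, for $j>t$, the entry $\hat U_{tj}$ is the product of row $p_t$ of $E_{t-1}$ with $\tilde G_{[n],j}$. By Lemma \ref{lm:errors}(i) and a union bound, every computed entry is at most $C\sqrt\lambda$ times the norm of the relevant row of some $E_t$. It remains to bound these norms. For $t\le5r$, they are at most $2^{5r}$.

Let $t>r$ and $t+4r<n$. Let $T^-$ be the pseudoinverse of $T_t$ with its $r$ smallest singular values removed. Let $Y$ hold the $r$ corresponding left singular vectors, padded with zeros to lie in $\R^n$, and put $X=E_t(I-YY^T)$. Since $E_t\tilde G_{[n],[t]}=0$, row $i$ of $X$ consists of the block $-\tilde G_{i,[t]}T^-$, a single one, and zeros. This does not require $T_t$ to be invertible.

For a remaining row $i$, the matrix $T^-$ and the vector $\tilde G_{i,[t]}$ agree with those of the trial $(t,(i))$. Lemma \ref{lm:errors}(ii) therefore gives
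\[|X_i|\le1+C\sqrt\lambda\,\|T^-\|_F\le C\sqrt{\lambda(1+\tau)}.\]

Now put $W=\tilde G_{[n],(t,t+4r]}$ and write $E_{t+4r}=FE_t$. Since the multipliers are at most one, each row of $F$ has one-norm at most $2^{4r}$. The identity $E_{t+4r}W=0$ reads $(FE_tY)(Y^TW)=-FXW$. By Lemma \ref{lm:wide}, $Y^TW$ has full row rank and $\|(Y^TW)^\dagger\|_2\le e^{C\sqrt\lambda}$. Hence
\[E_{t+4r}=F\left(X-XW(Y^TW)^\dagger Y^T\right).\]
Lemma \ref{lm:errors}(i) gives $|X_iW|\le C\sqrt\lambda\,|X_i|$ for every $i$. Thus each row of $E_{t+4r}$ has norm at most $\sqrt{1+\tau}\,e^{C\sqrt\lambda}$. We have used $O(n^3)$ estimates, each of which fails with probability $O(n^{-\beta})$.
\end{proof}

\subsection{Enlarging a Computed Pivot Block}
For an integer $d\ge r$, define
\[k(d)=\max\left\{100d,\ \min\{\lceil d^2/\lambda\rceil,\,2^rd\}\right\}.\]
This function is nondecreasing, and it satisfies
\begin{equation}\label{eq:k}
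\frac{k(d)\,\lambda}{d^2}\le C\left(1+\frac\lambda d\right),\qquad\frac{k(d)}d\le e^{\sqrt\lambda}.
\end{equation}

\begin{lemma}\label{lm:extend}
Let $d\ge r$, $k=k(d)<m$, $m+4k\le n$, and $0<\mu\le\sqrt k$. With probability at least $1-Cn^{-\beta}$, the following holds. If $\sigma_{m-k}(T_m)\ge\mu$ and $\Sigma_k(T_m)\le2k\mu^{-2}$, then
\[\sigma_{m+4k-d}(T_{m+4k})\ge\frac{\mu d}k\,e^{-C(1+\lambda/d)}.\]
\end{lemma}

\begin{proof}
Put $s=4k$ and $\rho=e^{1+\lambda/d}$, so that $\rho\le e^{2\sqrt\lambda}$. We first add columns. Let $T^-$ be the pseudoinverse of $T_m$ with its $k$ smallest singular values removed, and write $B=\tilde G_{I_m,[m+s]}=[T_m\;W]$. The hypotheses on $T_m$ are $\F_m$-measurable, and when they hold Lemma \ref{lm:errors}(i) gives $\|T^-W\|_2\le C\mu^{-1}\sqrt{k+\lambda}$. Together with Lemmas \ref{lm:wide} and \ref{lm:cols}, this shows that, outside an event of probability $Cn^{-\beta}$, the matrix $B$ has rank $m$ and
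\begin{equation}\label{eq:B}
\|B^\dagger\|_2\le\rho^C/\mu,\qquad\|B^\dagger\|_F\le\rho^C\sqrt k/\mu.
\end{equation}

We next add rows. Fix an ordered list $S$ of $s$ rows, and consider the trial $(m,S)$. Its version of $B$ is determined by the entries and seeds outside $S$. Suppose that this $B$ has rank $m$ and satisfies \eqref{eq:B}, and let $V$ be an orthonormal basis of its null space. Let $G_S$ and $Z$ be the entries and the trial errors in the rows of $S$ and the first $m+s$ columns. Put $j=\lfloor d/2\rfloor$ and $x=(s+\beta)\lambda$.

By Lemma \ref{lm:gauss}(a), and by Lemma \ref{lm:gauss}(c) with $\log(1/\theta)=Ck\lambda/d^2$ and \eqref{eq:k},
\[\sigma_{j+1}(G_SB^\dagger)\le\rho^C\,\frac{\sqrt k}\mu,\qquad\sigma_{s-j}(G_SV)\ge\rho^{-C}\frac d{\sqrt k}.\]
By Lemma \ref{lm:errors}(ii),
\[\|ZB^\dagger\|_2\le C\eta\rho^C\,\frac{\sqrt{k\lambda}}\mu,\qquad\|ZV\|_2\le C\eta\sqrt{k\lambda}.\]
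Each of these four bounds fails with probability at most $e^{-x}$. The last two are smaller than the first two by a factor of at most
\[C\eta\rho^C\sqrt\lambda\,\frac kd\le\eta\,e^{C\sqrt\lambda}\le\frac12,\]
by \eqref{eq:k} and \eqref{eq:eta}. So the first two bounds hold for $X=G_S+Z$, with a larger $C$. Since $2j\le d$ and $\mu\le\sqrt k$, Lemma \ref{lm:rows} gives
\[\sigma_{m+s-d}\left(\begin{bmatrix}B\\X\end{bmatrix}\right)\ge\rho^{-C}\,\frac{\mu d}k.\]
There are at most $n^s$ lists $S$, so the total failure probability of this step is at most $4n^{-\beta}$. For the true list of the next $s$ pivots, the displayed matrix is $T_{m+s}$.
\end{proof}

\subsection{The Singular Values of the Computed Blocks}

\begin{proposition}\label{prop:sv}
With probability at least $1-Cn^{2-\beta}$,
\[\sigma_{t-d}(T_t)\ge\frac d{\sqrt n}\,e^{-C\sqrt\lambda}\qquad\text{for all }r\le d<t\le n.\]
In particular, $\Sigma_r(T_t)\le n\,e^{C\sqrt\lambda}$ for all $t$.
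\end{proposition}

\begin{proof}
Starting from $d_0=d$, let $d_{i+1}=k(d_i)$. For a large constant $D$, define
\[h(d)=\sum_{i:\,d_i<n}\left(1+\frac\lambda{d_i}\right),\qquad\phi(d)=\frac d{\sqrt n}\,e^{-Dh(d)}.\]
The function $h$ is nonincreasing, and $h(d)=1+\lambda/d+h(k(d))$ for $d<n$. We claim that $h(r)\le C\sqrt\lambda$. Indeed, $\sum_i\lambda/d_i\le2\lambda/r$. The sequence exceeds $100\lambda$ after $O(\log\lambda)$ terms. The ratio $d_i/\lambda$ is then at least squared at each term until it exceeds $2^r$, which takes $O(\log\lambda)$ more terms. From then on each term gains a factor $2^r$, so $O(\sqrt\lambda)$ further terms reach $n$.

It suffices to prove that $\sigma_{t-d}(T_t)\ge\phi(d)$ for all $r\le d<t\le n$. We use induction on $t$, and write $k=k(d)$.

Suppose that $t\le8k$. Fix an ordered list $S$ of $t$ rows, and let $Z$ hold the errors of the trial $(0,S)$ in the first $t$ columns. By Lemma \ref{lm:gauss}(c), \eqref{eq:k} and Lemma \ref{lm:errors}(ii), with probability at least $1-2n^{-t-\beta}$,
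\[\sigma_{t-d}(G_{S,[t]})\ge\frac d{\sqrt t}\,e^{-C(1+\lambda/d)},\qquad\|Z\|_2\le C\eta\sqrt{t\lambda}.\]
Since $t/d\le8e^{\sqrt\lambda}$, the second quantity is at most half of the first. A union bound over $S$ gives $\sigma_{t-d}(T_t)\ge\phi(d)$, outside an event of probability $2n^{-\beta}$.

Suppose instead that $t>8k$, and put $m=t-4k$. If the claim holds for $T_m$, then $\sigma_{m-k}(T_m)\ge\phi(k)$. Since $\phi(i)/i$ is nondecreasing, we also have\[\Sigma_k(T_m)\le\sum_{i\ge k}\phi(i)^{-2}\le2k\,\phi(k)^{-2}.\]
Lemma \ref{lm:extend}, with $\mu=\phi(k)\le\sqrt k$, then gives $\sigma_{t-d}(T_t)\ge\phi(d)$, provided that $D$ exceeds the constant in that lemma. A union bound over the pairs $(t,d)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:finish}
By Propositions \ref{prop:growth} and \ref{prop:sv}, there is a constant $C_0$, depending only on $\alpha$, with the following property. Under \eqref{eq:eta}, all entries of $G$ and all entries computed in the capped arithmetic are at most $\sqrt n\,e^{C_0\sqrt\lambda}$, with probability at least $1-Cn^{3-\beta}$.

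Choose $\Gamma=\sqrt n\,e^{C_0\sqrt\lambda}$. If $C_\alpha\ge C_0+K+1$, then either hypothesis of the theorem implies \eqref{eq:eta}. On the event above no rounding is ever suppressed, so the capped run is the original run. Since $\|G\|_{\max}\ge1$ except with exponentially small probability, the growth bound follows.

Each entry of $\Delta$ is at most $u\Gamma q$. In case (a), Lemma \ref{lm:errors}(i) and a union bound improve this to $Cu\Gamma\sqrt{q\lambda}$. These are the stated residual bounds. \qed

\section{Exponential Growth below the Critical Precision}\label{sec:lower}

Here the errors are given by \eqref{eq:scaled}, and constants again depend only on $\alpha$. We use two facts about densities.
\begin{itemize}
\item A sum of independent normal and uniform variables is log-concave, and a log-concave variable of variance $\nu^2$ has density at most $1/\nu$ \cite[Lemma 5.5]{lv}.
\item If a vector has independent coordinates with densities at most $1/\nu$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(C/\nu)^d$ \cite[Theorem 1.1]{rv}.
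\end{itemize}
For a matrix $X$ with at least as many rows as columns, put $\vol(X)=\sqrt{\det X^TX}$.

For $i\notin I_t$ and $j>t$, let $z_{ij}=G_{ij}+\sum_{s\le t}\delta^{(s)}_{ij}$. The scales in \eqref{eq:scaled} up to step $t$ are $\F_t$-measurable. Given $\F_t$, the $z_{ij}$ are therefore independent and log-concave, with the common variance
\[\nu_t^2=1+\frac{u^2}3\sum_{1\le i\le t/b}\ \max_{(i-1)b<s\le ib}\hat U_{ss}^2.\]
Moreover, $a^{(t)}_{ij}=z_{ij}-\sum_{s\le t}\ell_{is}\hat U_{sj}$, and given $\F_t$ the subtracted terms are independent of all the $z_{ij}$. The next lemma shows that elimination amplifies this noise, whatever else the matrix contains.

\begin{lemma}\label{lm:energy}
Let $u\ge0$, $k\ge\lambda^2$ and $t+2k\le n$. With probability at least $1-n^{-\alpha-2}$,
\[\sum_{t<s\le t+k}\hat U_{ss}^2\ge c\,k^2\nu_t^2.\]
\end{lemma}

\begin{proof}
Put $\nu=\nu_t$, $m=k-1$ and $v=\lceil(\alpha+5)\lambda\rceil\le m$, and condition on $\F_t$. The determinant of a square block is too often small for a union bound over pivots, so we use $v$ extra rows.

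Fix an ordered list $S$ of $m+v$ remaining rows. Continue the elimination on these rows for $m$ steps, taking the first $m$ of them as pivots regardless of size, with errors still given by \eqref{eq:scaled}. Let $X_S$ be the block $(a^{(t)}_{ij})$ with $i\in S$ and $j\in(t,t+m]$, plus the errors made in it during these steps.

The errors in column $j$ depend only on their seeds and on pivots from earlier columns. Condition on everything except the $z_{ij}$, and reveal these one column at a time. Column $j$ of $X_S$ is then $(z_{ij})_{i\in S}$ plus a known vector. Let $d_j=m+v-(j-t-1)$, so that $d_j>v$. Write the distance from this column to the span of the earlier ones as $R_j\,\nu\sqrt{d_j}$. The density bound gives, conditionally on the past,
\[\P[CR_j\le\theta]\le\theta^{d_j}\le\theta^v\quad\text{for }0<\theta\le1,\qquad\text{and so}\qquad\E\,(CR_j)^{-v/2}\le2.\]
By Markov's inequality, $\prod_jCR_j\ge e^{-4m}$, except with probability at most $e^{-vm}$. The volume of $X_S$ is the product of the distances, and $\prod_jd_j\ge m!$. There are at most $n^{2m}$ lists $S$. Hence, except with probability $n^{-\alpha-3}$,
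\begin{equation}\label{eq:vol}
\vol(X_S)\ge(c\sqrt k\,\nu)^m\qquad\text{for every }S.
\end{equation}

Now let $S$ consist of the next $m$ true pivots, followed by the $v$ other remaining rows of smallest index. Then $X_S=\left[\begin{smallmatrix}L_1\\L_2\end{smallmatrix}\right]U_1$, where $L_1$ is unit lower triangular and $U_1$ is a diagonal block of $\hat U$. Put $F=[-L_2L_1^{-1}\;\;I]\in\R^{v\times(m+v)}$. By Sylvester's identity, as in \cite[Lemma 4.13]{sy}, and Hadamard's inequality,
\[\vol(X_S)=|\det U_1|\sqrt{\det FF^T}\le|\det U_1|\prod_{i=1}^v|F_i|.\]

The next pivot controls the rows of $F$. Given $\F_{t+m}$, the entry of the $i$th extra row in column $t+k$ is $F_i\,(z_{l,t+k})_{l\in S}$ plus an independent term. Its density is at most $1/(\nu|F_i|)$, and the pivot is at least as large as this entry. So, except with probability $2vn^{-\alpha-4}$,
\[|F_i|\le n^{\alpha+4}\,|\hat U_{t+k,t+k}|/\nu\qquad\text{for all }i.\]

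Let $Q=\nu^{-2}\sum_{t<s\le t+k}\hat U_{ss}^2$. We may assume that $Q\le k^2$. Then $\prod_i|F_i|\le n^{(\alpha+5)v}\le C^m$, because $k\ge\lambda^2$. By \eqref{eq:vol} and the AM--GM inequality,
\[(c\sqrt k)^m\le C^m\,(Q/m)^{m/2},\]
which gives $Q\ge ck^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=\lfloor n/k\rfloor-2$, so that $N\ge n/(4k)$. Apply Lemma \ref{lm:energy} at $t=0,k,\dots,Nk$. A maximum over $b$ steps is at least the average over those steps, and so
\[\nu_{t+k}^2\ge\nu_t^2+\frac{u^2}{3b}\sum_{t<s\le t+k}\hat U_{ss}^2\ge\left(1+\frac{cu^2k^2}b\right)\nu_t^2.\]
Since $\nu_0=1$, the last application of the lemma produces a pivot of magnitude at least
\[c\sqrt k\,\nu_{Nk}\ge c\sqrt k\left(1+\frac{cu^2k^2}b\right)^{N/2}.\]
This is the first claim. For the second, take $k=\lceil\max\{1/u,\lambda^2\}\rceil$. Then $uk\ge1$, and $\|G\|_{\max}\le c\lambda\le c\sqrt k$ except with superpolynomially small probability.
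\end{proof}

\section{Growth under Relative Errors}\label{sec:relative}

Here we prove Theorem \ref{thm:relative}. We use the earlier results with $\alpha=1$, so all constants are absolute, and we take $n$ large in terms of $\epsilon$. For a small constant $c_0>0$, let
\[N=\lfloor n^{c_0\epsilon}\rfloor,\qquad k=2\left\lfloor\frac n{4N}\right\rfloor.\]
We use only the first $N$ panels. Factors of size $e^{C\sqrt\lambda}$ are absorbed into powers of $N$.

Under \eqref{eq:relative}, the first $n-1$ columns are eliminated exactly. Let $e_s\in\R^n$ be row $p_s$ of the matrix $E_{s-1}$ from Proposition \ref{prop:growth}. It is supported on $I_s$, it annihilates the first $s-1$ columns of $G$, and $\hat U_{sn}=e_s^T(G+\Delta)_{[n],n}$. We need two facts about exact elimination. The first says that most rows receive noise.

\begin{lemma}\label{lm:mult}
With probability $1-o(1)$, at each step $s\le n/2$, at most $k/100$ of the multipliers satisfy $|\ell_{is}|\le N^{-2}$.
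\end{lemma}

\begin{proof}
Let $w\in\R^s$ have last coordinate one and satisfy $G_{I_{s-1},[s]}w=0$. Then $a^{(s-1)}_{is}=G_{i,[s]}w$ for each $i\notin I_{s-1}$. If a fixed set of rows is barred from being chosen in the first $s-1$ steps, then the resulting $w$ is independent of those rows. It equals the true $w$ whenever they avoid $I_{s-1}$.

Barring single rows shows that the pivot is at most $C\sqrt\lambda\,|w|$, except with probability $n^{-2}$. A multiplier of size at most $N^{-2}$ then requires $|G_{i,[s]}w|\le\theta|w|$, where $\theta=C\sqrt\lambda\,N^{-2}$. Barring sets of size $m=\lceil k/100\rceil$ shows that this holds for $m$ rows with probability at most $\binom nm\theta^m\le2^{-m}$. Sum over $s$.
\end{proof}

The second fact says that the noise is amplified, even if a few rows miss it.

\begin{lemma}\label{lm:mass}
With probability $1-o(1)$, the following holds for each $t\in\{k,2k,\dots,(N-1)k\}$. Let $P=I_{t+k}\setminus I_t$. For every $H\subset P$ with $|H|\le k/10$,
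\[\sum_{t<s\le t+k}\ \sum_{i\in P\setminus H}e_s(i)^2\ge n^2N^{-C}.\]
\end{lemma}

\begin{proof}
We may assume that $\|G\|_2\le3\sqrt n$, and that Proposition \ref{prop:sv} holds for exact elimination. Fix a set $H$ of at most $k/10$ rows outside $I_t$. Write
\[B=G_{I_t\cup H,\,[t+k/2]}=[T\;W],\]
where $T$ has $t$ columns. Let $d=\lfloor k/20\rfloor$, and apply Lemma \ref{lm:cols} with $T$ truncated to rank $t-d$. Since $\sigma_{t-d}(T)\ge\sigma_{t-d}(T_t)$, we have $\|T^-\|_2\le N^C/\sqrt n$.

The matrix $Y$ is $\F_t$-measurable and has $|H|+d\le\lfloor k/6\rfloor$ columns. Lemma \ref{lm:gauss}(b), with $x=2k\log N$, shows that the smallest singular value of $Y^TW$ is at least $\sqrt n\,N^{-C}$, except with probability $N^{-2k}$. There are at most $N^k$ choices of $H$. So, for all of them, $B$ has full row rank and $\|B^\dagger\|_2\le N^C/\sqrt n$.

Now let $H\subset P$ and $t+k/2<s\le t+k$. Split $e_s$ into its parts $e'$ on $I_t\cup H$ and $e''$ on $P\setminus H$. Since $e_s$ annihilates the first $t+k/2$ columns of $G$,
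\[|e'|\le\|B^\dagger\|_2\,\|G\|_2\,|e''|\le N^C|e''|.\]
It remains to bound the norms $|e_s|$ from below. Column $s$ of $G$ is independent of $E_{s-1}$, so with probability $1-o(1)$ we have $|\hat U_{ss}|\le C\sqrt\lambda\,|e_s|$ for all $s\le n/2$. Lemma \ref{lm:energy} with $u=0$, applied to the steps $(t+k/2,t+k]$, now gives $\sum_s|e_s|^2\ge ck^2/\lambda$ over these steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relative}]
The conclusions of Lemmas \ref{lm:mult} and \ref{lm:mass} depend only on the first $n-1$ columns. Condition on these columns, and suppose that both conclusions hold. Write $y_s=\hat U_{sn}$ and $Q_t=\sum_{t-k<s\le t}y_s^2$. We claim that $Q_{t+k}\ge4Q_t$ with probability at least $1-4N^{-2}$, for each $t\in\{k,\dots,(N-1)k\}$.

Condition further on the last column of $G$ and on all seeds used before step $t$. This fixes $y_1,\dots,y_t$. The errors $\delta^{(t)}_{in}$ with $i\in P$ are then independent and log-concave, with variances
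\[\frac{u^2}3\sum_{t-k<s\le t}\ell_{is}^2\,y_s^2.\]
Let $H$ be the set of rows $i\in P$ for which the steps with $|\ell_{is}|\le N^{-2}$ carry more than half of $Q_t$. By Lemma \ref{lm:mult} and double counting, $|H|\le k/50$. Every other row of $P$ has variance at least $u^2Q_t/(6N^4)$.

For $t<s\le t+k$, the entry $y_s$ is a constant plus $\sum_{i\in P}e_s(i)\,\delta^{(t)}_{in}$. Let $\omega_s^2$ be its variance. Lemma \ref{lm:mass} gives
\[\sum_s\omega_s^2\ge u^2n^2N^{-C}Q_t.\]
By the density bound, $\P[|y_s|<N^{-2}\omega_s]\le2N^{-2}$. By Markov's inequality, the steps on which this occurs carry at most half of $\sum_s\omega_s^2$, except with probability $4N^{-2}$. In that case,
\[Q_{t+k}\ge u^2n^2N^{-C}Q_t\ge n^{2\epsilon}N^{-C}Q_t\ge4Q_t,\]
provided that $c_0$ is small enough. This proves the claim.

The entry $y_1$ is standard normal, so $Q_k\ge N^{-2}$ with probability $1-o(1)$. A union bound over the panels gives $Q_{Nk}\ge4^{N-1}N^{-2}$ with probability $1-o(1)$. Therefore $\|\hat U\|_{\max}\ge2^{N-1}/(N\sqrt k)$. Since $\|G\|_{\max}\le\lambda$ with probability $1-o(1)$, the theorem holds with $c=c_0/2$.
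\end{proof}

\end{document}
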